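# Approximation Schemes for Constrained Matrix Factorization: Relative Error for Block Models, Multidimensional Scaling, and Correlation Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Many models in data analysis approximate a matrix by a low-rank product whose two factors are constrained and tied to each other. Examples are least-squares block models, multidimensional scaling under the s-stress criterion, and the nearest rank-$k$ correlation matrix. We give $(1+\epsilon)$ relative-error algorithms for these three problems. They accept arbitrary real entries, do not enlarge $k$, and take $2^{\mathrm{poly}(k/\epsilon)}n^{2+o(1)}$ operations on an $n\times n$ input. To our knowledge, the best earlier guarantees had a constant-factor or additive error. The method also handles arbitrary semialgebraic row constraints, including ordinary and symmetric nonnegative factorization, in $2^{\mathrm{poly}(k/\epsilon)}n^{O(k^2)}$ operations. It builds on the adaptive sampling bound that Wang, Zhang, and Li proved for the CUR decomposition.

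## 1 Introduction

Networks, dissimilarities, and correlations are recorded as square matrices whose rows and columns refer to the same objects. The truncated singular value decomposition (SVD) compresses such a matrix optimally, but its output is often not of the required form. A network analyst wants a partition of the vertices. A psychometrician wants a configuration of points, and a risk model needs a unit diagonal.

Each of these tasks is to minimize $\|A-L\|_F^2$ over a class of *feasible* matrices $L\in\mathbb R^{n\times n}$. We study four classes.

- **Block models (BM).** Here $L_{ij}=M_{a(i)a(j)}$, where both the labeling $a:[n]\to[k]$ and $M\in\mathbb R^{k\times k}$ are unknown. We also allow the indices and the labels to be split into two prescribed sides, with each index taking a label from its own side. Co-clustering a matrix $A_0$ (Hartigan, 1972) is this variant applied to $\left[\begin{smallmatrix}0&A_0\\0&0\end{smallmatrix}\right]$.
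- **Multidimensional scaling (MDS).** Here $A$ is symmetric and $L_{ij}=\|x_i-x_j\|_2^2$ with $x_i\in\mathbb R^k$. The objective is the s-stress of Takane et al. (1977).
- **Correlation matrices (COR).** Here $A$ is symmetric and $L_{ij}=x_i^Tx_j$ for unit vectors $x_i\in\mathbb R^k$.
- **General row constraints (GEN).** Here $L_{ij}=x_i^Ty_j$ with $(x_i,y_i)\in K_i$, for given semialgebraic sets $K_i\subseteq\mathbb R^{2k}$. Taking $K_i=\mathbb R_+^{2k}$ gives nonnegative matrix factorization (NMF). Taking $K_i=\{(x,x):x\ge0\}$ gives symmetric NMF.

The available guarantees fall well short of those for the SVD. Reductions from block models to $k$-means lose a constant factor even when $k$-means is solved exactly. The standard methods for MDS and COR are local searches (Takane et al., 1977; Pietersz and Groenen, 2004). Bounds for approximate NMF involve $\|A\|_F$, which can be arbitrarily larger than the optimal error. As far as we know, it has remained open whether these problems admit $(1+\epsilon)$-approximations in polynomial time for every fixed $k$.

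In this paper we show that they do (Theorem 8). We use an idea from the CUR algorithm of Wang, Zhang, and Li (2012): a few rows sampled from a *residual* capture the action of that residual on *any* fixed low-dimensional subspace. We apply this to a subspace determined by the unknown constrained optimum.

Section 2 fixes notation, and Section 3 surveys earlier guarantees. Section 4 presents the sampling results on which we build. Section 5 gives the algorithm and its analysis, and Section 6 discusses its limits. Standard subroutines are collected in Appendix A, and the proofs are in Appendix B.

## 2 Notations

We write $\|\cdot\|$ for the Frobenius norm of a matrix and the Euclidean norm of a vector, and $\langle\cdot,\cdot\rangle$ for the associated inner product. The $i$-th row of $X$, viewed as a column vector, is $x_i$. The Moore–Penrose inverse is $X^\dagger$, and $A_k$ is the rank-$k$ truncated SVD of $A$. Throughout, $n\ge2$, $1\le k\le n$, and $0<\epsilon<1$. Constants in $O(\cdot)$ are absolute.

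The optimal error is
$$\omega=\min_{L\text{ feasible}}\|A-L\|,$$
and $L^*$ is a minimizer. For GEN we assume that the minimum is attained, as it is for both forms of NMF. We also assume that each $K_i$ is given by a Boolean formula of length $\mathrm{poly}(k)$ in polynomial inequalities of degree $\mathrm{poly}(k)$.

Given sets $\mathcal Z_1,\dots,\mathcal Z_n\subseteq\mathbb R^{2d}$, a *selection* is a matrix $Z=[P,Q]$, with $P,Q\in\mathbb R^{n\times d}$, whose rows satisfy $z_i=(p_i,q_i)\in\mathcal Z_i$. Any two matrices of this shape satisfy
$$\|PQ^T-P'Q'^T\|\le(\|Z\|+\|Z'\|)\,\|Z-Z'\|.\tag{1}$$
A *box query* specifies an index $i$ and a closed axis-parallel box. It returns a point of $\mathcal Z_i$ in the box, or reports that there is none.

Running times count exact operations on real numbers. These include random draws and root finding for univariate polynomials, the latter at a cost polynomial in the degree.

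## 3 Previous Work in Constrained Factorization

Section 3.1 covers constant-factor results, and Section 3.2 covers errors measured against the size of the input. Section 3.3 describes the cases in which relative error was known.

### 3.1 The Independent Clustering Algorithm

The usual approximation algorithm for co-clustering treats rows and columns separately.

**Proposition 1 (Anagnostopoulos et al., 2012; Jegelka et al., 2009).** *Cluster the rows and the columns of a real matrix by an $\alpha$-approximate $k$-means algorithm, and replace each block by its mean. The squared error is at most $2\alpha$ times that of the best co-clustering.*

Riondato et al. (2017) obtained a constant factor in a similar way when rows and columns must share one partition.

### 3.2 Additive-Error Algorithms

**Proposition 2 (Arora et al., 2012).** *Suppose a nonnegative matrix $A$ has a nonnegative factorization of inner dimension $k$ with error at most $\gamma\|A\|$. Then one with error $O(\gamma^{1/2}k^{1/4})\|A\|$ can be found in time $2^{\mathrm{poly}(k\log(1/\gamma))}\mathrm{poly}(n)$.*

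The resulting ratio to the optimum is unbounded as $\gamma\to0$. The exact case $\gamma=0$ can be decided in time $(2^kn)^{O(k^2)}$ (Moitra, 2013).

For dense constraint satisfaction, Arora et al. (1999) obtained additive error by exhaustive sampling, relaxation, and randomized rounding. Drineas et al. (2008) used length-squared sampling for weighted Max-Cut. Our second stage descends from these methods. Demaine et al. (2021) and Anderson et al. (2025) gave additive schemes for scaling criteria based on unsquared distances, which differ from the s-stress.

### 3.3 Relative-Error Algorithms

Relative-error schemes are known for constrained $k$-means (Ding and Xu, 2015; Bhattacharya et al., 2018) and for binary low-rank approximation (Ban et al., 2019; Fomin et al., 2020). They guess one factor approximately and then optimize the other. This strategy suits problems whose factors can be chosen independently, co-clustering among them. When the factors are tied, optimizing the second changes the first.

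Giotis and Guruswami (2006) and Karpinski and Schudy (2009) handled tied variables in problems such as correlation clustering with $k$ clusters. Their setting has a fixed finite domain and bounded costs. Ours has unbounded entries and continuous unknowns.

## 4 Theoretical Backgrounds

### 4.1 Connections between CUR and Constrained Factorization

For orthogonal projectors $E_1$ and $E_2$,
$$\|A-E_1AE_2\|^2=\|A-E_1A\|^2+\|E_1(A-AE_2)\|^2\le\|A-E_1A\|^2+\|A-AE_2\|^2.\tag{2}$$
The last step is the source of the factor $2$ in Proposition 1. It causes the same loss in a CUR decomposition whose columns and rows are chosen independently. Wang et al. (2012) avoided this loss by bounding the second term with $E_1$ still in place.

### 4.2 The Adaptive Sampling Bound

**Lemma 3 (Wang et al., 2012).** *Let $\operatorname{rank}(C)=\operatorname{rank}(CC^\dagger A)=\rho$, let $R_1$ consist of rows of $A$, and put $B=A-AR_1^\dagger R_1$. Form $R$ by adding to $R_1$ another $r$ rows of $A$, drawn independently with probabilities $\|b_i\|^2/\|B\|^2$. Then*
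$$\mathbb E\|A-CC^\dagger AR^\dagger R\|^2\le\|A-CC^\dagger A\|^2+\frac\rho r\|B\|^2.$$

Frieze et al. (2004) and Deshpande et al. (2006) had treated the case in which $C$ spans the leading singular subspace. Lemma 3 needs no such relation, and its sampling rule does not involve $C$. The matrix $C$ may therefore be unknown, or even hard to compute. We use the following form, whose proof uses the same estimator.

**Lemma 4 (Sampling against an Unknown Factor).** *Fix $B\in\mathbb R^{n\times n}$ and $P\in\mathbb R^{n\times d}$. Let $E$ project onto the span of $r$ rows of $B$ drawn as above, with $E=0$ if $B=0$. Then*
$$\mathbb E\|(I-E)B^TP\|^2\le\|B\|^2\|P\|^2/r.$$

### 4.3 Coarse Approximations

Known algorithms supply a residual whose norm is comparable to the optimal error.

**Lemma 5 (Coarse Approximations).** *Each of the following can be computed in $n^2\mathrm{poly}(k)$ operations, with success probability at least $0.9$.*

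1. *For symmetric $G$, a matrix $X_0\in\mathbb R^{n\times k}$ with $\|G-X_0X_0^T\|\le O(1)\min_{X\in\mathbb R^{n\times k}}\|G-XX^T\|$.*
2. *For BM, a feasible matrix $A_1$ with $\|A-A_1\|=O(\sqrt k)\,\omega$.*

## 5 Main Results

The algorithm has two stages. Stage 1 computes a coarse approximation $A_1$ and rewrites the constraints in terms of the correction $L-A_1$. Stage 2 fits the correction to the residual $A-A_1$.

We state three theorems. Theorem 6 analyzes Stage 2 and rests on Lemma 4. Theorem 7 analyzes Stage 1 and uses Lemma 5. Together they give Theorem 8.

### 5.1 Residual Fitting

For a residual $B$ and a selection $Z$,
$$\|B-PQ^T\|^2=\|B\|^2-2\langle B^TP,Q\rangle+\langle P^TP,Q^TQ\rangle.\tag{3}$$
The matrix $B^TP$ has $nd$ entries. By Lemma 4, its value at the optimum lies near a known space whose dimension does not depend on $n$. We can therefore enumerate a close guess $W$.

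Given $W$, the objective (3) is nearly determined by a sum of terms that each involve one row:
$$s(Z)=\big(B^TP,\ \langle W,Q\rangle,\ Z^TZ\big)=\sum_i s_i(z_i),\qquad s_i(z)=\big(b_ip^T,\ w_i^Tq,\ zz^T\big).\tag{4}$$
Algorithm 1 steers this sum toward a guessed target. It chooses $p_i$ and $q_i$ together, so the tie between the factors is respected.

To discretize the sets $\mathcal Z_i$ we use a family $\mathcal N_\beta$ of boxes. For $\rho=1,\frac12,\frac14,\dots$, ending with the first $\rho\le n^{-1/2}$, tile $[-\rho,\rho]^{2d}$ by cubes of diameter at most $\beta\rho/2$. This gives $2^{\mathrm{poly}(d/\beta)}\log n$ boxes, and
$$\text{every $z$ with $\|z\|\le1$ lies in a box of diameter at most }\beta\max\{\|z\|,n^{-1/2}\}.\tag{5}$$

---

**Algorithm 1: The Residual Fitting Algorithm**

**Input:** $B$ with $\|B\|\le1$, box queries to $\mathcal Z_1,\dots,\mathcal Z_n$, and $\delta\in(0,1)$.

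Set $\eta=c_0\delta$ for a small absolute constant $c_0$, and set $\beta=\eta^2$ and $h=\lfloor4/\eta^2\rfloor$.

1. *Options.* For each $i$, query every box of $\mathcal N_\beta$. Let $\mathcal O_i$ be the set of answers and $z_i^0$ its shortest element. Call $i$ *exceptional* if row $i$ of $B$, column $i$ of $B$, or $z_i^0$ has norm greater than $\beta$. Stop if some $\mathcal O_i$ is empty or more than $6/\beta^2$ indices are exceptional.
2. *Patterns.* Partition $[-1,1]^{2d}$ into grid cells of diameter at most $\beta$. Whenever $\mathcal O_i$ meets a cell $c$, fix one point $z_{i,c}\in\mathcal O_i\cap c$. Among these indices $i$, let $J_c$ contain all the exceptional ones and the first $\lceil4/\beta^2\rceil+h$ others (all of them, if there are fewer). A *pattern* is a set of at most $h$ pairs $(i,c)$ with $i\in J_c$ and distinct indices $i$. It allows only $z_{i,c}$ at such an index. At every other index it allows the options of norm at most $\eta$.
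3. *Adaptive sampling.* Draw $r=\lceil80/\eta^2\rceil$ rows of $B$ as in Lemma 4. Let $\mathcal V$ be their span.
4. *Targets.* Form all triples $t=(W,g,G)$ from $\eta$-nets of the following sets: the $n\times d$ matrices of norm at most $2$ with columns in $\mathcal V$; the interval $[-4,4]$; and the $2d\times2d$ matrices of norm at most $4$.
5. *Relaxation.* For each pattern and target, consider one probability distribution on the allowed options at each index, subject to $\sum_i\mathbb E\|z_i\|^2\le4$. If this is feasible, minimize $\|\mathbb Es(Z)-t\|^2$ to additive accuracy $\eta^2$.
6. *Rounding.* For each solution, draw the rows $z_i$ independently and add $Z$ to the output list.

---

**Theorem 6 (The Residual Fitting Algorithm).** *Algorithm 1 uses $2^{\mathrm{poly}(d/\delta)}n^2$ operations and box queries, and returns at most $2^{\mathrm{poly}(d/\delta)}$ selections. Fix any selection $Z^*$ with $\|Z^*\|\le1$. With probability at least $0.9$, some returned selection satisfies*
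$$\|B-PQ^T\|^2\le\|B-P^*Q^{*T}\|^2+\delta.$$

### 5.2 Charts around a Coarse Approximation

Applying Theorem 6 to a rescaling of $A$ itself would give only additive error, because the factors of $L^*$ can be huge compared with $\omega$. The correction $L^*-A_1$ is small and has low rank. We need a factorization of it with small factors in which the constraints still act on each row separately.

A *chart* of dimension $d$ consists of a matrix $A_1$, a scale $\sigma>0$, and sets $\mathcal Z_i\subseteq\mathbb R^{2d}$ such that
$$A_1+\sigma PQ^T\ \text{ is feasible for every selection }Z=[P,Q].$$
The chart *covers* the matrices that arise from selections with $\|Z\|\le1$. In our charts, each answer to a box query comes with the label or point that produces it. A selection therefore also yields the constrained factors.

**Theorem 7 (The Chart Construction).** *For each of the four problems there is an algorithm that, with probability at least $0.9$, either finds a feasible matrix equal to $A$ or builds a family of $N$ charts of dimension $O(k^2)$ with the following property. Some chart in the family satisfies*
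$$\|A-A_1\|\le\sigma\le O(k^{3/2})\,\omega$$
*and covers a matrix $L$ with $\|A-L\|\le(1+\epsilon/10)\,\omega$. The size of the family is*
$$N=\begin{cases}(2+\log_2n)^{k^2}\,(2k/\epsilon)^{O(k^2)}&\text{for BM},\\ O(\log n)&\text{for MDS and COR},\\ 2^{\mathrm{poly}(k/\epsilon)}\,n^{O(k^2)}&\text{for GEN}.\end{cases}$$
*The construction time is at most $2^{\mathrm{poly}(k)}n^2$ times the stated bound on $N$, and a box query costs $2^{\mathrm{poly}(k)}$.*

### 5.3 The Approximation Scheme

The full algorithm runs Algorithm 1 on $B=(A-A_1)/\sigma$ for every chart with $\|A-A_1\|\le\sigma$. It returns the best feasible matrix found.

**Theorem 8 (The Approximation Scheme).** *For each of the four problems, with probability at least $0.8$ the algorithm returns a feasible matrix $\hat L$, together with its factors, such that*
$$\|A-\hat L\|^2\le(1+\epsilon)\min_{L\text{ feasible}}\|A-L\|^2.$$
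*It takes $2^{\mathrm{poly}(k/\epsilon)}n^{2+o(1)}$ operations for BM, $2^{\mathrm{poly}(k/\epsilon)}n^2\log n$ for MDS and COR, and $2^{\mathrm{poly}(k/\epsilon)}n^{O(k^2)}$ for GEN.*

No assumption is made on cluster sizes, spectral gaps, incoherence, or the magnitude of the entries. Independent repetitions reduce the failure probability geometrically. For fixed $k$ and $\epsilon$, the first three problems are solved in time almost linear in the input size. For NMF, the exponent of $n$ has the same order as in Moitra's algorithm for the zero-error case.

## 6 Discussions

We have obtained $(1+\epsilon)$ relative error for constrained factorizations with tied factors. A chart shrinks the unknown to the size of the residual. Adaptive sampling then reduces the interaction between the unknown and the residual to $\mathrm{poly}(k/\epsilon)$ numbers. The result is theoretical: the enumeration is too large for practical use, and we have not analyzed bit complexity.

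Some of the cost is unavoidable. Take COR with $k=1$, and let $-A$ be the adjacency matrix of a graph. The objective is then an integer of size at most $4n^2$, and its minimizers are the maximum cuts. Hence the dependence on $1/\epsilon$ cannot be polynomial unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Also, a relative-error algorithm for GEN decides exact NMF, for which Arora et al. (2012) exclude time $n^{o(k)}$ under the exponential time hypothesis.

Three questions remain. What is the best dependence on $k/\epsilon$? Can the exponent for GEN be lowered to $O(k)$? Is there a relative-error scheme for scaling with unsquared distances? Our charts do not apply to that criterion, because its feasible matrices need not have low rank.

## Appendix A. Standard Subroutines

**Lemma 9 (Convex Minimization).**

1. *(Frank–Wolfe method; see Jaggi, 2013.) Let $\mathcal C$ be a compact convex set of diameter $D$. With $j$ linear minimizations over $\mathcal C$, one obtains a convex combination $s$ of their solutions such that $\|s-t\|^2\le\min_{s'\in\mathcal C}\|s'-t\|^2+O(D^2/j)$.*
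2. *(Zemel, 1984.) A linear function can be minimized over a product of simplices, subject to one additional linear inequality, in time linear in the number of variables.*

**Lemma 10 (Real Algebraic Computation; Basu et al., 1996).** *Consider a Boolean formula of length $m$ in polynomial inequalities of degree at most $D$, where $m,D\ge2$.*

1. *One block of $u$ existentially quantified variables can be eliminated, leaving $v\ge1$ free variables, in $(mD)^{O(uv)}$ operations. The resulting polynomials have degree $D^{O(u)}$.*
2. *If there are $v$ variables in all, a point realizing each realizable sign vector of the polynomials can be found in $(mD)^{O(v)}$ operations.*

## Appendix B. Proofs

### B.1 The Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** Assume $B\ne0$, and draw $i$ with probability $\pi_i=\|b_i\|^2/\|B\|^2$. The matrix $b_ip_i^T/\pi_i$ has mean $B^TP$. Its expected squared norm is
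$$\sum_{i:\,b_i\ne0}\|b_i\|^2\|p_i\|^2/\pi_i\le\|B\|^2\|P\|^2.$$
The average of $r$ independent copies therefore has mean squared error at most $\|B\|^2\|P\|^2/r$. Its columns lie in the sampled span, so the orthogonal projection of $B^TP$ onto that span is at least as accurate. ∎

**Proof of Lemma 5.** For part 1, let $\rho=\min_X\|G-XX^T\|$, which is at least $\|G-G_k\|$. The Gaussian range finder (Halko et al., 2011, Theorem 10.5) gives a projector $E$ of rank $O(k)$ with $\mathbb E\|G-EG\|\le2\|G-G_k\|$. If $n=O(k)$, take $E=I$.

By Markov's inequality, with probability at least $0.9$ we have $\|G-EGE\|\le2\|G-EG\|\le40\rho$. Let $X_0X_0^T$ be the nearest positive semidefinite matrix of rank at most $k$ to $EGE$. Finding it is an eigenvalue problem of order $O(k)$. Its distance to $EGE$ is at most $41\rho$, so its distance to $G$ is at most $81\rho$.

For part 2, represent index $i$ by the concatenation of row $i$ and column $i$ of $A$. If $E$ is the averaging projector of a partition, the $k$-means cost of that partition is $\|A-EA\|^2+\|A-AE\|^2$. For the partition of $L^*$, this is at most $2\omega^2$.

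Run $k$-means++ (Arthur and Vassilvitskii, 2007), separately on each side if there are two. Its expected cost is $O(\log 2k)\,\omega^2$. Put $A_1=EAE$ for the resulting partition, and apply (2) and Markov's inequality. ∎

### B.2 The Proof of Theorem 6

Write $\Phi(Z)=\|B-PQ^T\|$. We first replace $Z^*$ by a nearly equivalent selection that some pattern allows. We then show that the algorithm reproduces the statistics (4) of this selection.

**Discretization.** By (5), there is a selection $Z'$ with $z'_i\in\mathcal O_i$ and
$$\|Z'-Z^*\|^2\le\beta^2\sum_i\big(\|z_i^*\|^2+1/n\big)\le2\beta^2.$$
Hence $\|Z'\|\le1+\sqrt2\beta\le2$, and (1) gives $\Phi(Z')\le\Phi(Z^*)+O(\eta)$. Since $\|z_i^0\|\le\|z_i'\|$, at most $(1+1+4)/\beta^2$ indices are exceptional. Thus Step 1 does not stop.

**Relocating the large rows.** At most $h$ indices have $\|z_i'\|>\eta$. We process them in turn to form a selection $Z''$, which otherwise agrees with $Z'$. Let $c$ be the cell containing $z_i'$.

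If $i\in J_c$, put $z_i''=z_{i,c}$ and add $(i,c)$ to the pattern.

Otherwise $i$ is not exceptional, and $J_c$ contains $\lceil4/\beta^2\rceil+h$ indices that are not exceptional. At most $4/\beta^2$ indices $j$ have $\|z_j'\|>\beta$, and fewer than $h$ have served as partners so far. So there is an unused partner $j\in J_c$ that is not exceptional and has $\|z_j'\|\le\beta$. Put $z_j''=z_{j,c}$ and $z_i''=z_i^0$, and add $(j,c)$ to the pattern.

The resulting pattern allows $Z''$, because each inserted $z_i^0$ has norm at most $\beta\le\eta$. The pairs $\{i,j\}$ are disjoint. Let $\Pi$ be the permutation matrix that swaps each pair. Row $j$ of $Z''-\Pi Z'$ has norm at most $\beta$, and row $i$ has norm at most $2\beta$. A large row that stays in place moves by at most $\beta$. Therefore
$$\|Z''-\Pi Z'\|^2\le5h\beta^2\le20\eta^2.$$

The matrices $B$ and $\Pi^TB\Pi$ agree outside the rows and columns of the swapped indices. There are at most $2h$ such indices, and none is exceptional. Each of the two matrices thus has squared norm at most $4h\beta^2\le16\eta^2$ on these entries, so $\|B-\Pi^TB\Pi\|\le8\eta$.

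Since $\Phi(\Pi Z')=\|\Pi^TB\Pi-P'Q'^T\|$, we obtain from (1), for small $c_0$,
$$\|Z''\|\le2,\qquad\Phi(Z'')^2\le\Phi(Z^*)^2+O(\eta).\tag{6}$$

**Sampling.** The selection $Z''$ is determined before Step 3. Apply Lemma 4 with $P=P''$. With probability at least $0.95$, the projection of $B^TP''$ onto $\mathcal V$ is within $\eta$ of $B^TP''$. This projection has norm at most $2$.

On that event, some enumerated $W$ satisfies $\|B^TP''-W\|\le2\eta$. For this $W$, there are enumerated $g$ and $G$ within $\eta$ of $\langle W,Q''\rangle$ and $Z''^TZ''$, respectively. Hence
$$\|s(Z'')-t\|\le3\eta.\tag{7}$$
Fix this target and the pattern constructed above.

**Relaxation and rounding.** The point masses at the rows of $Z''$ are feasible in Step 5. The computed distributions therefore satisfy $\|\mathbb Es(Z)-t\|^2\le10\eta^2$.

The indices in the pattern are not random. At every other index $\|z_i\|\le\eta$, so
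$$\|s_i(z_i)\|^2\le\eta^2\big(\|b_i\|^2+\|w_i\|^2+\|z_i\|^2\big).$$
By independence, $\mathbb E\|s(Z)-\mathbb Es(Z)\|^2\le\eta^2(1+4+4)$. Thus $\mathbb E\|s(Z)-t\|^2\le19\eta^2$. Two applications of Markov's inequality show that, with probability at least $0.95$,
$$\|s(Z)-t\|^2\le760\eta^2\qquad\text{and}\qquad\|Z\|^2\le160.\tag{8}$$

By (3),
$$\begin{aligned}|\Phi(Z)^2-\Phi(Z'')^2|\le{}&2|\langle B^TP-W,Q\rangle|+2|\langle W,Q-Q''\rangle|+2|\langle W-B^TP'',Q''\rangle|\\&+|\langle P^TP,Q^TQ\rangle-\langle P''^TP'',Q''^TQ''\rangle|.\end{aligned}$$
Each term is $O(\eta)$ by (6), (7), and (8). Together with (6), this gives $\Phi(Z)^2\le\Phi(Z^*)^2+\delta$ when $c_0$ is small enough. The total failure probability is at most $0.1$.

**Running time.** There are $2^{\mathrm{poly}(d/\delta)}$ cells, and each $J_c$ has $O(\beta^{-2})$ members. So there are $2^{\mathrm{poly}(d/\delta)}$ patterns. The targets range over a bounded set of dimension at most $rd+1+4d^2$, so their number obeys the same bound.

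In Step 5, the attainable vectors $\mathbb Es(Z)$ form a polytope on which
$$\|\mathbb Es(Z)\|\le\mathbb E\big(3\|Z\|+\|Z\|^2\big)\le10.$$
By Lemma 9, $O(\eta^{-2})$ linear minimizations suffice. The coefficients of each require one product of $B$ with an $n\times d$ matrix and $O(d^2)$ operations per option. The minimization itself is linear in the number of options, which is $2^{\mathrm{poly}(d/\delta)}n\log n$. ∎

### B.3 The Proof of Theorem 7

#### Block models

Take $A_1$ from Lemma 5, with labels $c(i)$ and block values $M^0$. Put $\tau=\|A-A_1\|$, so that $\omega\le\tau=O(\sqrt k)\,\omega$. If $\tau=0$, we are done.

Let $L^*$ have labels $a^*(i)$ and values $M^*$. For a pair of labels $u=(c,a)$, let $n_u$ count the indices with $c(i)=c$ and $a^*(i)=a$. Enumerate values $\nu_u\in\{0,1,2,4,\dots\}$ up to $n$, with $\nu_u=0$ when $c$ and $a$ are on different sides. For one choice, every $u$ satisfies either $\nu_u\le n_u<2\nu_u$ or $\nu_u=n_u=0$.

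For each label $a$ in use, let $\pi(a)$ maximize $\nu_{(c,a)}$ over $c$, and call the maximum $\nu_a$. At most $2k\nu_a$ indices have optimal label $a$. Looking at a single block of $L^*-A_1$ gives
$$\sqrt{\nu_a\nu_b}\,\big|M^*_{ab}-M^0_{\pi(a)\pi(b)}\big|\le\|L^*-A_1\|\le2\tau.$$

Enumerate the matrices $M$ for which every number $\sqrt{\nu_a\nu_b}\,(M_{ab}-M^0_{\pi(a)\pi(b)})/\tau$ is a multiple of $\xi$ in $[-2,2]$. For one of them, the matrix $L_{ij}=M_{a^*(i)a^*(j)}$ satisfies
$$\|L-L^*\|^2\le k^2(2k)^2\xi^2\tau^2.$$
Take $\xi$ to be a small constant times $\epsilon k^{-5/2}$. Then $\|L-L^*\|\le\epsilon\omega/10$ and $\|L-A_1\|\le3\tau$.

Each guess $(\nu,M)$ defines a chart with $\sigma=9k\tau$. Its coordinates are the pairs $u$ with $\nu_u>0$. Put $\Delta_{(c,a),(c',b)}=M_{ab}-M^0_{cc'}$. Index $i$ has one option for each such pair $u=(c(i),a)$, with coordinates
$$p_v=\frac{\mathbf 1[v=u]}{2k\sqrt{\nu_u}},\qquad q_v=\frac{2k\sqrt{\nu_v}\,\Delta_{vu}}{\sigma}.$$
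If $i$ and $j$ choose $u$ and $u'$, then $\sigma p_i^Tq_j=\Delta_{uu'}$. Hence every selection gives a block matrix with values $M$.

For the labeling $a^*$,
$$\|P\|^2=\frac1{4k^2}\sum_u\frac{n_u}{\nu_u}\le\frac12,\qquad\|Q\|^2\le\frac{4k^2}{\sigma^2}\|L-A_1\|^2\le\frac49.$$
The chart therefore covers $L$. The number of guesses is as stated, and a box query inspects at most $k$ options.

#### Multidimensional scaling and correlation matrices

For MDS, let $J=I-\mathbf 1\mathbf 1^T/n$ and $G=-JAJ/2$. Then
$$A=-2G+\alpha\mathbf 1^T+\mathbf 1\alpha^T,\qquad\alpha=\frac{A\mathbf 1}n-\frac{\mathbf 1^TA\mathbf 1}{2n^2}\mathbf 1.$$
Center an optimal configuration $X^*$, and put $e_i^*=\|x_i^*\|^2-\alpha_i$. The two terms of
$$L^*-A=2(G-X^*X^{*T})+(e^*\mathbf 1^T+\mathbf 1e^{*T})$$
are orthogonal, because the first has zero row and column sums. The second has squared norm at least $2n\|e^*\|^2$. Thus $\|G-X^*X^{*T}\|\le\omega$ and $\sqrt n\|e^*\|\le\omega$.

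For COR, let $G=A$, so that $\|G-X^*X^{*T}\|=\omega$.

In both cases, take $X_0$ from Lemma 5. Write $X_0=U\Sigma$ with $\Sigma=(X_0^TX_0)^{1/2}$ and $U=X_0\Sigma^\dagger$, so that $\|U\|^2\le k$. Set
$$A_1=-2X_0X_0^T+\alpha\mathbf 1^T+\mathbf 1\alpha^T\ \ \text{for MDS},\qquad A_1=X_0X_0^T\ \ \text{for COR}.$$
Both $\|A-A_1\|$ and $\|X^*X^{*T}-X_0X_0^T\|$ are $O(\omega)$.

Both problems are invariant under orthogonal maps of $\mathbb R^k$. By Lemma 11 below, we may therefore assume that $H^*=X^*-X_0$ satisfies
$$\|H^*\Sigma\|=O(\omega),\qquad\|H^{*T}H^*\|=O(\omega),\qquad\|H^*\|^2=O(\sqrt k\,\omega).\tag{9}$$

For a candidate position $x$ of point $i$, write $h=x-(X_0)_i$ and $e=\|x\|^2-\alpha_i$. Every MDS configuration, centered or not, satisfies
$$L-A_1=-2\big(H\Sigma U^T+U\Sigma H^T+HH^T\big)+e\mathbf 1^T+\mathbf 1e^T,\tag{10}$$
where $H$ and $e$ collect these quantities over all points. For COR, here and below, restrict $x$ to the unit sphere, replace $-2$ by $1$, and omit the terms involving $e$.

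*Finding the scale.* For each $i$, choose $x$ to minimize $\max\{\|\Sigma h\|,\|h\|^2,\sqrt n|e|\}$. This costs $2^{\mathrm{poly}(k)}$ by Lemma 10. Comparison with $x_i^*$ shows that each minimum is $O(\omega)$.

By (10), the resulting configuration has an error $\omega_0$ with $\omega\le\omega_0=O(n)\,\omega$. If $\omega_0=0$, we are done. Otherwise, one of $O(\log n)$ values $\tau=2^{-j}\omega_0$ lies in $[\omega,2\omega]$.

*The chart.* For each $\tau$, put $\sigma=Ck\tau$ with $C$ a large constant. Let $\mathcal Z_i$ be the image of the map $x\mapsto(p,q)$ given by
$$\sqrt\sigma\,p=\Big(\frac{\Sigma h}{\sqrt\tau},\ \sqrt\tau\,u_i,\ h,\ \sqrt{\tfrac n\tau}\,e,\ \sqrt{\tfrac\tau n}\Big),\qquad
\sqrt\sigma\,q=\Big(-2\sqrt\tau\,u_i,\ -\frac{2\Sigma h}{\sqrt\tau},\ -2h,\ \sqrt{\tfrac\tau n},\ \sqrt{\tfrac n\tau}\,e\Big).$$
For COR, the last two coordinates of each vector are omitted.

Identity (10) says that $L=A_1+\sigma PQ^T$ for every selection. When $\tau\in[\omega,2\omega]$, the bounds (9) and $\sqrt n\|e^*\|\le\omega$ give $\sigma\|Z^*\|^2=O(k\tau)$. For large $C$, the chart therefore covers $L^*$ and has $\|A-A_1\|\le\sigma$.

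A box query is a system of $O(k)$ inequalities of degree at most two in $k$ unknowns. Lemma 10 solves it in $2^{\mathrm{poly}(k)}$ operations.

#### General row constraints

Let $A_1=A_k=CV^T$, where $V\in\mathbb R^{n\times k}$ has orthonormal columns. Then $\|A-A_1\|\le\omega$ and $\|L^*-A_1\|\le2\omega$.

Introduce a parameter $\theta=(S,T,W)$ consisting of three $k\times k$ matrices. Call $(x,y)\in K_i$ *compatible* with $\theta$ if $S^TT^Tx=x$. For such a pair put
$$\tilde x=T^Tx,\qquad e=Sy-Wv_i,\qquad f=W^T\tilde x-c_i.$$
If all rows are compatible, then $X=\tilde XS$, $E=YS^T-VW^T$, and $F=\tilde XW-C$. Hence, for every $\theta$,
$$XY^T-A_1=\tilde XE^T+FV^T.\tag{11}$$

For optimal factors $X$ and $Y$, define $\theta^*$ by $S=(X^TX)^{1/2}$, $T=S^\dagger$, and $W=\tilde X^TC$. All rows are compatible with $\theta^*$, and $\Pi=\tilde X\tilde X^T$ projects onto the column space of $X$. Moreover,
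$$E^T=\tilde X^T(L^*-A_1),\qquad FV^T=(I-\Pi)(L^*-A_1).$$
Consequently,
$$\|E\|^2+\|F\|^2\le4\omega^2,\qquad\|\tilde X\|^2\le k,\qquad\|\tilde x_i\|\le1.\tag{12}$$

*Finding the scale.* Call $t\ge0$ *admissible* if, for some $\theta$, every $K_i$ contains a compatible pair with $\|\tilde x\|\le1$ and $\|e\|,\|f\|\le t$. By (12), $2\omega$ is admissible. By (11), an admissible $t$ yields a feasible matrix with error at most $\|A-A_1\|+2nt$.

The admissible values form a half-line with an endpoint $t_0\le2\omega$. We compute it by eliminating $(x,y)$ separately for each $i$, and then eliminating the $3k^2$ variables of $\theta$. By Lemma 10, this takes $2^{\mathrm{poly}(k)}n^{O(k^2)}$ operations.

If $t_0$ is admissible, take $t=t_0$. Otherwise, take $t=t_0+\max\{t_0,\|A-A_1\|\}$. This value exceeds $t_0$. Indeed, if $t_0=\|A-A_1\|=0$, then $\omega=0$, and $t_0=2\omega$ would be admissible.

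In either case $t$ is admissible and $t\le4\omega$. Lemma 10 provides witnesses, whose error $\omega_0$ satisfies $\omega\le\omega_0\le(1+8n)\omega$. As before, either $\omega_0=0$ or one of $O(\log n)$ trial values $\tau$ lies in $[\omega,2\omega]$.

*The charts.* Put $\sigma=8(k+2)\tau$. Let $\mathcal Z_i^\theta$ be the image of the compatible pairs under
$$\sqrt\sigma\,p=\big(\sqrt\tau\,\tilde x,\ f/\sqrt\tau\big),\qquad\sqrt\sigma\,q=\big(e/\sqrt\tau,\ \sqrt\tau\,v_i\big).$$
By (11), this is a chart for every $\theta$. For $\theta^*$ and the correct $\tau$, the bounds (12) give $\sigma\|Z^*\|^2\le(2k+4)\tau$, so $\|Z^*\|\le1/2$.

It remains to reduce to finitely many $\theta$. Let $\beta$ be a small constant times $\epsilon/k$. For each $i$ and each box of $\mathcal N_\beta$, consider the set of $\theta$ for which $\mathcal Z_i^\theta$ meets the box. Eliminating $(x,y)$ describes this set by $2^{\mathrm{poly}(k)}$ polynomials of degree $2^{\mathrm{poly}(k)}$.

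Over all indices and boxes, there are $2^{\mathrm{poly}(k/\epsilon)}n\log n$ polynomials in $3k^2$ variables. Choose one $\theta$ for each realizable sign vector. By Lemma 10, this gives the stated number of charts within the stated time.

One chosen $\theta$ has the same sign vector as $\theta^*$. For this $\theta$, each $\mathcal Z_i^\theta$ meets every box containing $z_i^*$. By (5), its chart has a selection $Z$ with $\|Z-Z^*\|\le\sqrt2\beta$, and so $\|Z\|\le1$.

The matrix $A_1$ and the scale $\sigma$ do not depend on $\theta$. Thus (1) shows that $L=A_1+\sigma PQ^T$ satisfies
$$\|L-L^*\|\le3\beta\sigma\le\epsilon\omega/10.$$
Box queries again cost $2^{\mathrm{poly}(k)}$ by Lemma 10. ∎

The following estimate is known from the analysis of nonconvex matrix recovery (see Ge et al., 2017). We include its short proof.

**Lemma 11 (Alignment).** *Let $X,X_0\in\mathbb R^{n\times k}$ and $\rho=\|XX^T-X_0X_0^T\|$. For some orthogonal matrix $O$, the matrix $H=XO-X_0$ satisfies*
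$$\|HX_0^T\|\le\sqrt2\rho,\qquad\|H^TH\|\le\sqrt2\rho,\qquad\|H\|^2\le\sqrt{2k}\,\rho.$$

**Proof.** Choose $O$ so that $X_0^TXO$ is symmetric positive semidefinite. Put $\Gamma=X_0^TX_0$, $S=X_0^TH$, and $N=H^TH$. Then $S$ is symmetric and $\Gamma+S\succeq0$. Expanding the square gives
$$\rho^2=\|HX_0^T+X_0H^T+HH^T\|^2=2\langle\Gamma+S,N\rangle+\|S\|^2+\|S+N\|^2.$$
All three terms are nonnegative. Hence $\|S\|\le\rho$ and $\|N\|\le\|S\|+\|S+N\|\le\sqrt2\rho$. It follows that
$$\|HX_0^T\|^2=\langle\Gamma,N\rangle\le\rho^2/2+\sqrt2\rho^2\le2\rho^2.$$
Finally, $\|H\|^2=\operatorname{tr}N\le\sqrt k\,\|N\|$. ∎

### B.4 The Proof of Theorem 8

Suppose the construction of Theorem 7 succeeds and does not already return an exact fit. Consider the chart that it promises. Write $\sigma\le\kappa\omega$, where $\kappa=O(k^{3/2})$ is known and at least $1$, and set $\delta=\epsilon/(2\kappa^2)$.

Apply Theorem 6 to $B=(A-A_1)/\sigma$ and the selection that represents the covered matrix $L$. With probability at least $0.9$, it yields a feasible matrix with squared error at most
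$$\|A-L\|^2+\delta\sigma^2\le(1+\epsilon/10)^2\omega^2+\epsilon\omega^2/2\le(1+\epsilon)\,\omega^2.$$
Every candidate from every chart is feasible, so the best candidate satisfies the same bound. The overall success probability is at least $0.81$.

Each chart costs $2^{\mathrm{poly}(k/\epsilon)}n^2$ operations, including the evaluation of its candidates. Multiplying by $N$ gives the stated times for MDS, COR, and GEN. For BM, put $\ell=\log_2(2+\log_2n)$. Then
$$(2+\log_2n)^{k^2}=2^{k^2\ell}\le2^{k^4}2^{\ell^2}=2^{k^4}n^{o(1)}.\qquad∎$$
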